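# Optimal Shadow Hamiltonians for Manifold Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Shadow Hamiltonian Monte Carlo raises acceptance rates by targeting a function that the integrator conserves more accurately than the energy. Such shadow Hamiltonians are known to exist to every order, but their expansions involve derivatives of growing order. We determine how accurate a shadow Hamiltonian can be when it is computed from $k$ steps of the integrator alone. For any exact symplectic integrator on any cotangent bundle, we give a closed formula of order $2k$. For analytic systems whose trajectories extend to complex times $|\operatorname{Im}t|<\tau$, a reweighted formula using a trajectory segment of duration $T$ is conserved up to $\mathcal O(e^{-\gamma/h})$ in the step size $h$, for every $\gamma$ below
$$\Gamma(T,\tau)=4\int_0^{T/2}\log\coth\frac{\pi x}{4\tau}\,dx .$$
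For the generalized leapfrog integrator, we prove that no function of the same data improves on the order $2k$ or the exponent $\Gamma(T,\tau)$ in the worst case.

## 1 Introduction

Hamiltonian Monte Carlo (HMC) (Duane et al., 1987) and its Riemannian version RMHMC (Girolami & Calderhead, 2011) propose samples by integrating Hamilton's equations numerically. Proposals are rejected because the integrator does not conserve energy. Shadow methods (Izaguirre & Hampton, 2004) target a better conserved function and remove the resulting bias by importance sampling.

Van der Heide et al. (2021) brought this idea to RMHMC. Their Theorem 1 gives a fourth-order shadow Hamiltonian for the generalized leapfrog integrator, in terms of second derivatives of the Hamiltonian. Their Theorem 2 states that a reversible symplectic integrator over a simply connected manifold has shadow Hamiltonians of every even order. It gives no formula for them.

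Much more is known about existence. Generating functions make simple connectedness unnecessary (Benettin & Giorgilli, 1994; Hairer et al., 2006, IX.3). For analytic systems the error can be made exponentially small (Neishtadt, 1984; Benettin & Giorgilli, 1994; Moan, 2006), and continuous averaging relates the exponent to singularities in complex time (Treschev, 2002). A sampler, however, must evaluate its shadow Hamiltonian at every iteration.

The closest work on evaluation is that of Skeel & Hardy (2001). They append an action variable to a splitting method and interpolate the numerical trajectory, obtaining order $2k$ from $k+1$ points. Their formulas were derived order by order, up to order 8, and extended to order 24 by Engle et al. (2005). We know of no earlier closed form or proof for general $k$. Moan & Niesen (2014) reach every order $2k$ with $2k+1$ points and prove an exponential bound. Their exponent is smaller than that of Moan's existence theorem, and they leave open whether the loss is due to the method or to its analysis. Gelfreich & Vieiro (2017, 2024, 2026) construct exponentially accurate vector fields from iterates of a map, with explicit constants, and recover a Hamiltonian in a further step. To our knowledge, the best accuracy obtainable from a trajectory segment of given length has not been determined.

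**Contributions.** This paper proves the following.

I. A closed formula gives a shadow Hamiltonian of order $2k$ from $k$ steps, for every $k$. It applies to non-separable Hamiltonians on any manifold, and needs neither reversibility nor additional derivatives (Theorem 1).

II. For analytic systems, the same formula with different weights attains every exponent below $\Gamma(T,\tau)$ (Theorem 2).

III. The order $2k$ is optimal for every $k$, and the exponent $\Gamma(T,\tau)$ is optimal for every $T$ (Theorem 3).

IV. The resulting shadow density can be used in RMHMC, with bounded importance weights and exponentially small rejection probability in the dynamics step (Corollary 4).

## 2 Hamiltonian Monte Carlo

### 2.1 The Basic Setup

Let $M$ be a connected smooth $d$-dimensional manifold, let $P=T^*M$, and let $H:P\to\mathbb R$ be smooth. In RMHMC with potential $U$ and metric $G$,
$$H(\theta,p)=U(\theta)+\tfrac12\log\big((2\pi)^d|G(\theta)|\big)+\tfrac12p^\top G(\theta)^{-1}p,$$
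but we do not assume this form.

Fix an embedding of $M$ in a Euclidean space, which need not be related to $G$. Identify covectors with tangent vectors using the Euclidean inner product. A point $z\in P$ is then a pair of vectors $(\theta,p)$, and the canonical one-form is $\lambda=p\cdot d\theta$. For $M=\mathbb R^d$ these are the usual coordinates.

### 2.2 Hamiltonian Dynamics

The Hamiltonian vector field is defined by $d\lambda(X_H,\cdot)=-dH$, and its flow is $\varphi_t^H$. We record the action in an extra coordinate $\beta$. On $P\times\mathbb R$, put
$$\Lambda=\lambda-d\beta,\qquad \hat X=\big(X_H,\ \lambda(X_H)-H\big).$$
Then $\Lambda(\hat X)=H$, and by Cartan's formula the flow $\hat\varphi_t$ of $\hat X$ preserves $\Lambda$. Functions and forms on $P$ are also regarded as living on $P\times\mathbb R$.

### 2.3 Exact Symplectic Integrators

An integrator of order $r\ge1$ is a smooth map $(h,z)\mapsto\Phi_h(z)$, defined near $\{0\}\times P$, with $\Phi_h=\varphi_h^H+\mathcal O(h^{r+1})$. It is *exact symplectic* if
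$$\Phi_h^*\lambda-\lambda=dA_h$$
for a smooth function $A_h(z)$. Equivalently, $\Lambda$ is preserved by the lift
$$\hat\Phi_h(z,\beta)=\big(\Phi_h(z),\ \beta+A_h(z)\big).$$
The difference between $A_h$ and the action of the exact flow has differential $\mathcal O(h^{r+1})$. After subtracting a polynomial in $h$ from $A_h$, we may and do assume that $\hat\Phi_h=\hat\varphi_h+\mathcal O(h^{r+1})$.

If $M$ is simply connected, every symplectic integrator is exact, after shrinking its domain if necessary. Compositions of Hamiltonian flows are exact on every $M$. On $\mathbb R^d$, the generalized leapfrog integrator is
$$\begin{aligned}
p_{1/2}&=p_0-\tfrac h2\nabla_\theta H(\theta_0,p_{1/2}),\\
\theta_1&=\theta_0+\tfrac h2\big[\nabla_pH(\theta_0,p_{1/2})+\nabla_pH(\theta_1,p_{1/2})\big],\\
p_1&=p_{1/2}-\tfrac h2\nabla_\theta H(\theta_1,p_{1/2}).
\end{aligned}\tag{1}$$
It is exact, with
$$A_h=p_{1/2}\cdot(\theta_1-\theta_0)-\tfrac h2\big[H(\theta_0,p_{1/2})+H(\theta_1,p_{1/2})\big].\tag{2}$$
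Indeed, differentiating (2) and using (1) gives $dA_h=p_1\cdot d\theta_1-p_0\cdot d\theta_0$. This lift is consistent and symmetric, so it has order $r=2$.

## 3 Optimal Shadow Hamiltonians

### 3.1 Shadow Hamiltonians of Every Order

For points $\hat z=(\theta,p,\beta)$ and $\hat z'=(\theta',p',\beta')$, define
$$\sigma(\hat z,\hat z')=\tfrac12(p+p')\cdot(\theta'-\theta)-(\beta'-\beta).$$
Given $z\in P$, let $\hat z_j=\hat\Phi_h^j(z,0)$. For a nonzero real vector $w=(w_0,\dots,w_k)$ with Euclidean norm $\|w\|$, put
$$E_{ij}=\frac{\sigma(\hat z_i,\hat z_j)}{(j-i)h},\qquad
\mathcal H_w(z)=-\frac{2}{\|w\|^2}\sum_{0\le i<j\le k}w_iw_jE_{ij}.\tag{3}$$
For the integrator (1), this costs $k$ steps, $2k$ values of $H$ and $\mathcal O(k^2)$ inner products.

Our upper bounds rest on one identity. For a smooth curve $Z$ in $P\times\mathbb R$, the symmetric function
$$E(s,t)=\frac{\sigma(Z(s),Z(t))}{t-s}\tag{4}$$
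extends smoothly to the diagonal, where $E(t,t)=\Lambda(Z'(t))$. If $E(t_j,t_j)$ has the same value $e$ at the times $t_0,\dots,t_k$, then
$$-\frac2{\|w\|^2}\sum_{i<j}w_iw_jE(t_i,t_j)=e-\frac1{\|w\|^2}\sum_{i,j=0}^kw_iw_jE(t_i,t_j).\tag{5}$$
In the last sum the weights act once in each variable. If they nearly annihilate smooth functions, that gain is obtained twice.

**Theorem 1.** *Let $\Phi_h$ be an exact symplectic integrator for a smooth Hamiltonian on $T^*M$. For $k\ge1$, take $w_j=(-1)^j\binom kj$ in (3), which gives*
$$\mathcal H^{[2k]}=\frac{2}{\binom{2k}k}\sum_{0\le i<j\le k}(-1)^{j-i+1}\binom ki\binom kjE_{ij}.\tag{6}$$
*Then, uniformly on compact sets,*
$$\mathcal H^{[2k]}\circ\Phi_h-\mathcal H^{[2k]}=\mathcal O(h^{2k+1}).$$
*Moreover, $\mathcal H^{[2k]}$ agrees up to $\mathcal O(h^{2k})$ with the formal modified Hamiltonian $H+h^rH_r+\cdots$ of the integrator.*

Over a bounded time interval the error is therefore $\mathcal O(h^{2k})$. This contains Theorem 2 of van der Heide et al. (2021). For $k=2$ we obtain
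$$\mathcal H^{[4]}=\tfrac13(2E_{01}+2E_{12}-E_{02}),$$
a counterpart of their Theorem 1 that uses no second derivatives. The proofs of Theorems 1–3 are in the supplementary material.

Exactness cannot be dropped. On the circle with $H=p^2/2$, the map $(\theta,p)\mapsto(\theta+hp+h^4/2,\ p+h^3)$ is a reversible symplectic integrator. It takes $p$ from $0$ to $1$ in about $h^{-3}$ steps, so no function converging locally uniformly to $H$ has one-step error $o(h^3)$.

### 3.2 Exponential Accuracy

We now let $k$ grow like $1/h$. We call the system *analytic* if $P$ is the real part of a connected complex manifold $P_{\mathbb C}$ such that:

- $\theta$, $p$, $H$ and $X_H$ extend holomorphically to $P_{\mathbb C}$;
- $(\Phi_h,A_h)$ extends holomorphically to a neighbourhood of $\{0\}\times P_{\mathbb C}$.

The identities of Section 2 then persist by analytic continuation. For the integrator (1), $P_{\mathbb C}$ can be any connected open set in $\mathbb C^{2d}$ that contains $\mathbb R^{2d}$ and on which $H$ is holomorphic.

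A point $z$ has *width* $\tau$ if $t\mapsto\varphi_t^H(z)$ extends to a holomorphic map from $\{|\operatorname{Im}t|<\tau\}$ to $P_{\mathbb C}$. The points of a compact invariant set always have a common width. On $\mathbb R^{2d}$, if $|X_H|\le v$ on the complex $\delta$-neighbourhood of that set, one may take $\tau=\delta/v$.

Put $\kappa=\pi/(4\tau)$ and define
$$w_j=\prod_{0\le i\le k,\ i\ne j}\coth\big(\kappa(j-i)h\big),\qquad 0\le j\le k,\tag{7}$$
$$\Gamma(T,\tau)=4\int_0^{T/2}\log\coth(\kappa x)\,dx
=2\pi\tau-\frac{16\tau}{\pi}\sum_{n=1,3,5,\dots}\frac{e^{-n\kappa T}}{n^2}.\tag{8}$$
The series follows from $\log\coth x=2\sum_{n\text{ odd}}e^{-2nx}/n$.

**Theorem 2.** *Let $\Phi_h$ be exact symplectic of order $r$, let the system be analytic, and let $K\subset P$ be a compact set whose points have width $\tau$. Fix $T>0$, let $T-2h<kh\le T$, and use the weights (7). For every $0<\gamma<\Gamma(T,\tau)$ there is $C$ such that, for all small $h>0$ and all $z\in K$,*
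$$|\mathcal H_w(z)-H(z)|\le Ch^r,\qquad
|\mathcal H_w(\Phi_h(z))-\mathcal H_w(z)|\le Ce^{-\gamma/h},$$
$$\operatorname{dist}\big(\Phi_h(z),\varphi_h^{\mathcal H_w}(z)\big)\le Ce^{-\gamma/h}.$$
*The same holds for the binomial weights of Theorem 1, with $\Gamma$ replaced by*
$$\Gamma_0(T,\tau)=2\int_0^{T/2}\log\Big(1+\frac{\tau^2}{x^2}\Big)dx .$$

The binomial weights require no knowledge of $\tau$. Both exponents increase to $2\pi\tau$ as $T\to\infty$. That limiting value is familiar from averaging theory. What is new here is the explicit Hamiltonian and the exact dependence on $T$, which we show next to be the best possible.

### 3.3 Lower Bounds

The *record* of $k$ steps of (1) consists of the points visited, together with the values and gradients of $H$ at the points $(\theta_n,p_{n+1/2})$ and $(\theta_{n+1},p_{n+1/2})$, $0\le n<k$. A *$k$-step rule* $F$ is an arbitrary real function of the record. It may depend on $h$ and need not be continuous. Write $F_H(z)$ for its value on the record that starts at $z$. Formula (3) is such a rule.

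Given a class $\mathcal C$ of Hamiltonians and a compact set $K$, call $F$ *admissible* if $|F_H-H|\le1$ on $K$ for all $H\in\mathcal C$. Its worst-case error is
$$\eta(F)=\sup_{H\in\mathcal C}\ \sup_{z\in K}|F_H(\Phi_h(z))-F_H(z)|.$$

Let $\mathcal C_\tau$ consist of the Hamiltonians $H(\theta,p)=V(p)-\theta$ on $\mathbb R^2$, where $V$ is real on $\mathbb R$ and holomorphic with $|V|\le1$ on $\{|\operatorname{Im}p|<\tau\}$. The flow is
$$\varphi_t^H(\theta,p)=\big(\theta+V(p+t)-V(p),\ p+t\big),$$
so every real point has width $\tau$. This formula and Cauchy's estimates make all constants in the proofs of Theorems 1 and 2 uniform over $\mathcal C_\tau$.

**Theorem 3.** *Consider the integrator (1) and the class $\mathcal C_\tau$.*

*(a) For every $k\ge1$ there are a compact set $K$ and $c>0$ such that, for all small $h$, every admissible $k$-step rule has $\eta(F)\ge ch^{2k+1}$.*

*(b) For every $T>0$ and $\gamma>\Gamma(T,\tau)$ there is a compact set $K$ such that, for all small $h$, every admissible rule with at most $T/h$ steps has $\eta(F)\ge e^{-\gamma/h}$.*

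*(c) Statement (a) also holds for the Hamiltonians $p^2/2+U(\theta)$, with $U$ in a suitable bounded subset of $C^\infty(\mathbb R)$, and the leapfrog integrator*
$$\xi_n=\theta_n+\tfrac h2p_n,\qquad p_{n+1}=p_n-hU'(\xi_n),\qquad\theta_{n+1}=\xi_n+\tfrac h2p_{n+1}.\tag{9}$$
*Here the record consists of the initial point and the values $U(\xi_n),U'(\xi_n)$ for $0\le n<k$.*

These are worst-case statements, and the Hamiltonian that defeats a rule depends on $h$. A particular system may have a better shadow Hamiltonian.

### 3.4 The Sampler

Let $H$ be even in $p$. As is usual for RMHMC, assume that (1) is solved exactly and defines a bijection that is reversed by the momentum flip. Take $k$ even, fix $c>0$, and centre and clip the shadow Hamiltonian:
$$\mathcal H^\circ=\mathcal H_w\circ\Phi_h^{-k/2},\qquad
\mathcal H=\min\{\max\{\mathcal H^\circ,H-c\},H+c\}.$$
The clipping is a two-sided form of the device of Izaguirre & Hampton (2004).

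**Corollary 4.** *For either choice of weights, $\mathcal H$ is even in $p$ and the importance weights $e^{\mathcal H-H}$ lie in $[e^{-c},e^c]$. Suppose Theorem 2 applies with exponent $\gamma$ to $K=\{H\le e_0+1\}$. Then there is $C'$ such that, for all small $h$, all $L\ge1$ and all $z$ with $H(z)\le e_0$,*
$$\min\big\{1,e^{\mathcal H(z)-\mathcal H(\Phi_h^Lz)}\big\}\ge1-C'Le^{-\gamma/h}.$$

*Proof.* By (2), the involution $\mathcal R(\theta,p,\beta)=(\theta,-p,-\beta)$ reverses $\hat\Phi_h$. Also $\sigma(\mathcal R\hat z',\mathcal R\hat z)=\sigma(\hat z,\hat z')$ and $w_{k-j}=w_j$. Hence $\mathcal H^\circ$ is even in $p$, and the first claims follow.

By convergence of the integrator on bounded time intervals, $k/2$ steps in either direction from a point of $K$ change $H$ by $\mathcal O(h^2)$. Suppose $CLe^{-\gamma/h}\le1/2$. Theorem 2 and induction then keep the first $L$ iterates of $\Phi_h^{-k/2}z$ in $K$. The clipping is inactive at $z$ and $\Phi_h^Lz$, and $\mathcal H$ changes by at most $CLe^{-\gamma/h}$. For larger $L$, the claim is trivial with $C'=2C$. ∎

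## 4 Examples

### 4.1 Gaussian Target

Let $H=(\theta^2+p^2)/2$ and $Q=\frac12\big(p^2+(1-h^2/4)\theta^2\big)$. Equations (1)–(3) give $E_{01}=E_{12}=Q$ and $E_{02}=(1-h^2/2)Q$. Therefore
$$\mathcal H^{[4]}=\Big(1+\frac{h^2}6\Big)Q=H+\frac{h^2}{12}p^2-\frac{h^2}{24}\theta^2+\mathcal O(h^4).$$
This matches the formula of van der Heide et al. (2021) to fourth order, and it is conserved exactly.

### 4.2 Size of the Exponents

| $T/\tau$ | $1/2$ | $1$ | $2$ | $4$ | $\infty$ |
|---|---|---|---|---|---|
| $\Gamma/\tau$ (optimal weights) | 2.63 | 3.90 | 5.22 | 6.06 | $2\pi$ |
| $\Gamma_0/\tau$ (binomial weights) | 2.40 | 3.46 | 4.53 | 5.32 | $2\pi$ |

Take $\tau=\delta/v$ as in Section 3.2. In these units, the computable energy of Moan & Niesen (2014, Theorem 5) has a proved exponent below $2.15$. The existence theorem that they use (their Theorem 1) has exponent $2\pi/e\approx2.31$. A segment of duration $\tau/2$ already exceeds both.

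## 5 Conclusion

A segment of $k$ integrator steps determines a shadow Hamiltonian of order $2k$. In the analytic case, a segment of duration $T$ determines one with any exponent below $\Gamma(T,\tau)$. Formula (3) attains both limits, and no rule based on the same record does better in the worst case.

These results are asymptotic in $h$ and concern the dynamics step. They do not reduce the $\mathcal O(h^2)$ discrepancy that governs importance weights and momentum refreshment, and we have not tested the sampler numerically.

# Supplementary Material

## A Proof of Theorem 1

We first apply the usual induction of backward error analysis (Hairer et al., 2006, IX) to the lifted map. Put $\hat X_0=\hat X$. Suppose that $\hat X_0,\dots,\hat X_{m-1}$ are independent of $\beta$ and preserve $\Lambda$. Suppose also that the time-$h$ flow $\psi_h$ of $\sum_{j<m}h^j\hat X_j$ equals $\hat\Phi_h+\mathcal O(h^{m+1})$. Then
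$$\psi_h^{-1}\circ\hat\Phi_h=\mathrm{id}+h^{m+1}\hat X_m+\mathcal O(h^{m+2})$$
defines a global vector field $\hat X_m$. The left side commutes with translations in $\beta$ and preserves $\Lambda$, so $\hat X_m$ does too. Adding $h^m\hat X_m$ to the vector field reduces the error to $\mathcal O(h^{m+2})$, which completes the induction.

Set $H_j=\Lambda(\hat X_j)$, a function on $P$. Cartan's formula gives $dH_j=-d\lambda(\hat X_j,\cdot)$, so $\sum_jh^jH_j$ is the formal modified Hamiltonian. We have $H_0=H$ and $H_j=0$ for $0<j<r$.

Let $Z(t)$ be the integral curve of $\sum_{j\le2k}h^j\hat X_j$ through $(z,0)$, and let $\tilde H=\sum_{j\le2k}h^jH_j$. The function $E$ in (4) is smooth in $(s,t,z,h)$ for small $s,t,h$, and
$$E(t,t)=\tilde H(Z(t))=\tilde H(z).$$
For $j\le k+1$ we have $Z(jh)=\hat z_j+\mathcal O(h^{2k+2})$. Hence $E_{ij}=E(ih,jh)+\mathcal O(h^{2k+1})$ for $0\le i<j\le k+1$.

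A common translation in $\beta$ leaves $\sigma$ unchanged. So (5) gives, for $n=0,1$,
$$\mathcal H^{[2k]}(\Phi_h^nz)=\tilde H(z)-\binom{2k}k^{-1}q(nh)+\mathcal O(h^{2k+1}),$$
where $q(u)=\sum_{i,j}w_iw_jE(u+ih,u+jh)$. This is a $k$-th forward difference in each variable, so
$$q(u)=h^{2k}\int_{[0,1]^k}\int_{[0,1]^k}(\partial_s^k\partial_t^kE)\Big(u+h\sum_la_l,\ u+h\sum_lb_l\Big)\,da\,db .$$
Thus $q(0)=\mathcal O(h^{2k})$ and $q(h)-q(0)=\mathcal O(h^{2k+1})$, which proves both claims. ∎

All errors above are Taylor remainders of smooth functions. They are therefore also uniform when the system depends smoothly on parameters in a compact set.

## B Proof of Theorem 2

We apply (5) to a holomorphic curve that is exactly invariant under the integrator. Such curves are studied by Fruchard & Schäfke (2001). Their use together with periodicity goes back to Lazutkin (see Gelfreich & Lazutkin, 2001). Blaschke products, which appear here and in Section C, are a standard tool in optimal recovery (Osipenko, 2000). We prove what we need.

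**Lemma 5.** *Let $D\ni0$ be an open rectangle with sides parallel to the axes. For small $h$ there is a linear operator $\mathcal S$ on the bounded holomorphic functions on $D$, of norm $\mathcal O(1/h)$, such that $\mathcal Sg(0)=0$ and*
$$\mathcal Sg(t+h)-\mathcal Sg(t)=g(t)\qquad\text{whenever }t,t+h\in D.$$

*Proof.* Fix a smooth function $\psi$ of $\operatorname{Re}t$ that equals $0$ near the left side of $D$ and $1$ near the right side. Extend $\psi g$ by zero to the left, $(1-\psi)g$ by zero to the right, and $g\bar\partial\psi$ by zero in both directions. For $t\in D$ put
$$u(t)=\sum_{n\ge1}(\psi g)(t-nh)-\sum_{n\ge0}\big((1-\psi)g\big)(t+nh).$$
Then $u$ solves the difference equation, $|u|\le C\|g\|_\infty/h$, and $\bar\partial u(t)=\sum_{n\in\mathbb Z}(g\bar\partial\psi)(t+nh)$.

With $dm$ denoting area measure, define the continuous $h$-periodic function
$$v(t)=\frac1h\int_D(g\bar\partial\psi)(s)\cot\frac{\pi(t-s)}h\,dm(s).$$
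Since $1/(\pi t)$ is a fundamental solution of $\bar\partial$, we have $\bar\partial v=\bar\partial u$ in $D$.

The cotangent is uniformly bounded outside the discs of radius $h/2$ about its poles. Only $\mathcal O(1/h)$ of these discs meet $D$, and its modulus has integral $\mathcal O(h^2)$ over each. Hence $|v|\le C\|g\|_\infty/h$. Take $\mathcal Sg=(u-v)-(u-v)(0)$. ∎

**Lemma 6.** *Let $w$ and $\gamma$ be as in either case of Theorem 2. There is a rectangle*
$$R=\{-a\le\operatorname{Re}t\le T+a,\ |\operatorname{Im}t|\le\tau'\},\qquad a>0,\quad \gamma/(2\pi)<\tau'<\tau,$$
*such that, for small $h$, all $u\in[0,h]$ and all $f$ holomorphic near $R$,*
$$\Big|\sum_jw_jf(u+jh)\Big|\le e^{-\gamma/(2h)}\,\|w\|\max_R|f|.$$

*Proof.* Consider the weights (7), and choose $\varepsilon>0$ with $\gamma+2\varepsilon T<\Gamma$. The function $\tanh\kappa t$ maps the strip $|\operatorname{Im}t|<\tau$ conformally onto the unit disc. We can therefore choose $R$ so large that $|\tanh\kappa(t-x)|\ge e^{-\varepsilon}$ for $t\in\partial R$ and $x\in[0,T+1]$.

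The product $B(t)=\prod_{j=0}^k\tanh\kappa(t-u-jh)$ has simple zeros at the points $u+jh$, with $B'(u+jh)=\kappa/w_j$, and no other zeros in the strip. By the residue theorem,
$$\Big|\sum_jw_jf(u+jh)\Big|=\Big|\frac\kappa{2\pi i}\oint_{\partial R}\frac fB\,dt\Big|\le Ce^{\varepsilon(k+1)}\max_R|f|.$$
With $m=\lfloor k/2\rfloor$,
$$h\log\|w\|\ge h\log|w_m|\ge2h\sum_{n=1}^m\log\coth(\kappa nh)\longrightarrow\Gamma/2 .$$
The claim follows from the choice of $\varepsilon$.

For the binomial weights, take $a=\tau'$ with $\Gamma_0(T,\tau')>\gamma$. Now
$$\sum_jw_jf(u+jh)=\frac{(-1)^kk!\,h^k}{2\pi i}\oint_{\partial R}\frac{f(t)\,dt}{\prod_j(t-u-jh)}.$$
Uniformly on $\partial R$,
$$h\log\prod_j|t-u-jh|\longrightarrow W(t)=\int_0^T\log|t-x|\,dx.$$
On the horizontal sides, $W$ is smallest at $\operatorname{Re}t=T/2$, where it equals $\int_0^{T/2}\log(\tau'^2+x^2)\,dx$. On the vertical sides, $W\ge\int_0^T\log(\tau'+x)\,dx$, which is larger. By Stirling's formula,
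$$h\log\frac{k!\,h^k}{\|w\|}\longrightarrow T\log\frac T{2e}=\int_0^{T/2}\log x^2\,dx.$$
This limit minus $\min_{\partial R}W$ equals $-\Gamma_0(T,\tau')/2<-\gamma/2$, as required. ∎

We now prove the theorem. By compactness, it suffices to work near one point $z_*\in K$. Take $R$ from Lemma 6, and an open rectangle $D\supset R$ with compact closure in the strip $|\operatorname{Im}t|<\tau$. Use holomorphic coordinates $x$ centred at $z_*$, and write $y=(x,\beta)$.

**Step 1: invariant curves.** The trajectory of $z_*$ extends to the strip. By holomorphic dependence on initial values, $\hat\varphi_t(y)$ is holomorphic for $t$ near $\overline D$ and small $y$. Its derivative in $y$ solves the variational equation, so it is invertible.

The implicit function theorem and the relation $\hat\Phi_h=\hat\varphi_h+\mathcal O(h^{r+1})$ now give $\rho>0$ and a holomorphic map $\mathcal N$ with
$$\hat\Phi_h(\hat\varphi_t(y))=\hat\varphi_{t+h}\big(y+h^{r+1}\mathcal N(t,y,h)\big).$$
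Both $\mathcal N$ and $\partial_y\mathcal N$ are bounded for $t\in D$, $|y|\le2\rho$ and small $h$. Consider the equation
$$Y(\cdot,x)=(x,0)+h^{r+1}\mathcal S\big[\mathcal N(\cdot,Y(\cdot,x),h)\big]$$
for holomorphic maps $Y$ on $D\times\{|x|<\rho\}$ with $|Y|\le2\rho$. By Lemma 5, for small $h$ the right side maps this set to itself with Lipschitz constant $\mathcal O(h^r)$. Its fixed point satisfies $Y=(x,0)+\mathcal O(h^r)$.

The map $Z(t,x)=\hat\varphi_t(Y(t,x))$ takes values in a compact set independent of $h$, and
$$Z(0,x)=(x,0),\qquad Z(t+h,x)=\hat\Phi_h(Z(t,x))\quad\text{for }t,t+h\in D.\tag{10}$$

**Step 2: conservation.** Write
$$Z^*\Lambda=e(t,x)\,dt+\sum_l\alpha_l(t,x)\,dx^l .$$
Since $\hat\Phi_h$ preserves $\Lambda$, (10) shows that $e$ and the $\alpha_l$ are $h$-periodic in $t$. Define $E$ by (4) for the curve $Z(\cdot,x)$, so that $E(t,t)=e(t,x)$. By Cauchy's estimates, $E$ and the $\alpha_l$ are bounded uniformly in $h$ for $s,t\in R$ and $|x|\le\rho/2$.

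Let $u\in[0,h]$. By (10), the points $Z(u+jh,x)$ form a numerical trajectory, and $e$ has the same value at all these times. Use (5), and apply Lemma 6 once in each variable of $E$. This gives
$$\mathcal H_w(Z(u,x))=e(u,x)+\mathcal O(e^{-\gamma/h}),\tag{11}$$
uniformly for complex $x$ with $|x|\le\rho/2$.

Taking $u=0$ and $u=h$ proves the conservation bound, because $e(h,x)=e(0,x)$. Cauchy's estimate also gives $\partial_tY(0,x)=\mathcal O(h^r)$, so
$$e(0,x)=\Lambda\big(\hat X+\partial_tY(0,x)\big)=H(x)+\mathcal O(h^r).$$
Thus $\mathcal H_w=H+\mathcal O(h^r)$ on the complex ball $|x|\le\rho/2$.

**Step 3: the flow.** Each $\alpha_l(\cdot,x)$ extends to a uniformly bounded $h$-periodic holomorphic function on $|\operatorname{Im}t|\le\tau'$. Its $n$-th Fourier coefficient is $\mathcal O(e^{-2\pi|n|\tau'/h})$. Since $2\pi\tau'>\gamma$, we get $\partial_t\alpha_l=\mathcal O(e^{-\gamma/h})$ for real $t$.

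Let $z(t,x)$ be the component of $Z$ in $P_{\mathbb C}$, and write $\partial_l=\partial/\partial x^l$. Take the exterior derivative of $Z^*\Lambda$, and differentiate (11) in $x$ using Cauchy's estimate. For $t\in[0,h]$ and $|x|\le\rho/4$, we obtain
$$d\lambda(\partial_tz,\partial_lz)=\partial_t\alpha_l-\partial_le,\qquad
-d\lambda(X_{\mathcal H_w}(z),\partial_lz)=\partial_le+\mathcal O(e^{-\gamma/h}).$$
Add these equations. The form $d\lambda$ is nondegenerate near $z_*$ and $\partial_xz=I+\mathcal O(h)$, so
$$\partial_tz=X_{\mathcal H_w}(z)+\mathcal O(e^{-\gamma/h}).$$
By Step 2 and Cauchy's estimates, $X_{\mathcal H_w}$ is bounded and Lipschitz on $|x|\le\rho/3$, uniformly in $h$. Gronwall's inequality on $[0,h]$ and $z(h,x)=\Phi_h(x)$ give the remaining bound. ∎

## C Proof of Theorem 3

We construct a perturbation that is invisible in the records at both ends of a trajectory, but changes the energy in between. A well-conserved rule must then take nearly equal values at two different energies. Repeating the construction contradicts admissibility.

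### C.1 Parts (a) and (b)

In (a), $k$ is fixed and we put $T=1$. In (b), we may take $k=\lfloor T/h\rfloor$. Fix $\ell_0\ge\max\{T,\pi\tau\}$, and set
$$N=\lceil\ell_0/h\rceil,\qquad\ell=Nh,\qquad t_c=(k-1)h/2.$$
For small $h$ we have $k\le N$. Define
$$V(t)=\frac12\cos\frac{\pi(t-t_c)}\ell\ \prod_{m\in\mathbb Z}\prod_{n=0}^{k-1}\tanh^2\kappa(t-nh-m\ell).$$
The product converges locally uniformly for $|\operatorname{Im}t|<2\tau$. On $|\operatorname{Im}t|\le\tau$ we have $|V|\le\frac12\cosh1<1$, so $V(p)-\theta\in\mathcal C_\tau$. Moreover $V(t+\ell)=-V(t)$, and $V$ and $V'$ vanish at $nh+m\ell$ for $0\le n<k$.

Start (1) at $(\theta,-h/2)$. Then $p_{n+1/2}=nh$ and $\theta_{n+1}=\theta_n+hV'(nh)$. After $N$ steps the trajectory is at $(\theta-J,\ \ell-h/2)$, where
$$J=-h\sum_{n=0}^{N-1}V'(nh).$$
The $k$-step records at both endpoints coincide with those for $V=0$.

**Step 1: a lower bound for $J$.** The function
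$$g(t)=\frac{\pi^2V(t)}{h^2\sin^2(\pi t/h)}$$
has residue $V'(nh)$ at $nh$, and removable singularities at the double zeros listed above. Integrate it around the rectangle $t_c\le\operatorname{Re}t\le t_c+\ell$, $|\operatorname{Im}t|\le\tau$. Since $g(t+\ell)=-g(t)$, the two vertical sides contribute equally, and
$$J=\frac h\pi\int_{-\tau}^\tau g(t_c+iy)\,dy+\mathcal O\big(h^{-1}e^{-2\pi\tau/h}\big).\tag{12}$$

The integrand in (12) is nonnegative. The cosine contributes $\cosh(\pi y/\ell)$. The zeros of the product are symmetric about $t_c$, and each pair $t_c\pm x$ contributes $|\tanh\kappa(x+iy)|^4$. If $k$ is even, all zeros are paired and the squared sine equals $\cosh^2(\pi y/h)$. If $k$ is odd, the unpaired zero contributes $-\tan^2\kappa y$ and the squared sine equals $-\sinh^2(\pi y/h)$.

We may therefore keep only $y\in[h,2h]$, where the sine is bounded by an absolute constant. For $|y|\le\tau$,
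$$|\tanh\kappa(x+iy)|^2=\frac{\sinh^2\kappa x+\sin^2\kappa y}{\sinh^2\kappa x+\cos^2\kappa y}\ge\max\{\tanh^2\kappa x,\ \tanh^2\kappa y\}.$$
The zeros with index $m\ne0$ lie at distance at least $|m|\ell_0/2$ from $t_c$. It follows that
$$J\ge c\,b^2e^{-k\nu}-Ch^{-1}e^{-2\pi\tau/h},\tag{13}$$
where
$$b=\prod_{n=0}^{k-1}\tanh\big(\kappa\max\{h,|nh-t_c|\}\big),\qquad
\nu=4\sum_{m\ge1}\log\coth\frac{\kappa m\ell_0}2 .$$

In case (a), $b\ge c'h^k$, so $J\ge c''h^{2k}$ for small $h$.

In case (b), $-2h\log b$ is a Riemann sum converging to $\Gamma(T,\tau)$. Since $\nu\to0$ as $\ell_0\to\infty$, we can fix $\ell_0$ with $\Gamma+T\nu<\min\{\gamma,2\pi\tau\}$. Then (13) gives
$$J\ge\exp\big(-(\Gamma+T\nu+o(1))/h\big).$$

**Step 2: from $J$ to the error of a rule.** Take
$$K=\{|\theta|\le3+2(\ell_0+1)/\tau,\ \ |p|\le\ell_0+1\}.$$
Let $F$ be admissible, and let $f(\theta)$ be its value at $(\theta,-h/2)$ when $V=0$.

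The point $(\theta-J,\ell-h/2)$ is reached in $N$ steps from $(\theta,-h/2)$ using $V$. It is also reached in $N$ steps from $(\theta-J,-h/2)$ using $V=0$. The endpoint records agree, so
$$|f(\theta-J)-f(\theta)|\le2N\eta(F),$$
provided that both trajectories lie in $K$.

Apply this at $\theta=0,-J,\dots,-(n-1)J$, where $n=\lceil3/J\rceil$. Cauchy's estimate gives $|V'|\le1/\tau$ on $\mathbb R$. Each trajectory thus moves at most $\ell/\tau$ in $\theta$, and all of them lie in $K$. Admissibility yields
$$2Nn\,\eta(F)\ge f(-nJ)-f(0)\ge nJ-2\ge nJ/3.$$
Hence $\eta(F)\ge J/(6N)$. Since $N=\mathcal O(1/h)$, Step 1 gives (a) and (b). ∎

### C.2 Part (c)

The integrator (9) is exact symplectic, with $A_h=\frac h4(p_0^2+p_1^2)-hU(\xi_0)$. Along free motion, every $E_{ij}$ equals $p^2/2$. The coefficients in (6) sum to one, because the binomial weights sum to zero.

Fix a smooth cutoff $0\le\chi\le1$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. The class consists of $U=0$ and the potentials
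$$U(\theta)=4^{-k-1}\chi(\theta-a)\prod_{n=0}^{k-1}(\theta-x_n)^2,\qquad|a|\le1,\quad|x_n-a|\le1.$$
These depend smoothly on parameters in a compact set, and $0\le U\le1/4$. Let $K=[-8,8]\times[0,4]$.

Given $|\theta_0|\le1$ and $1\le p_0\le3$, choose $a=\theta_0$ and $x_n=\theta_0+(n+\frac12)hp_0$. The record of the first $k$ steps is then that of free motion. On the exact trajectory, $1/2\le p^2\le19/2$. By convergence of the integrator, the first $L=\lceil2/h\rceil$ steps stay in $K$ and end to the right of the support of $U$, with $p_L>0$. The record at step $L$ is again that of free motion.

We compute the energy change using $\mathcal H^{[2k+2]}$. Put
$$s_k=\sum_{j=1}^k\frac1j,\qquad u=U(\xi_k)=4^{-k-1}(k!)^2(hp_0)^{2k}.$$
The first nonzero change of momentum is $p_{k+1}-p_0=-2us_k/p_0$. Substitution in (3) gives $E_{ij}=p_0^2/2$ for $i<j\le k$, and
$$E_{k+1-l,\,k+1}=\frac{p_0^2}2+u\Big(\frac1l-s_k\Big),\qquad1\le l\le k+1.$$
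We have $\sum_{l\ge1}(-1)^{l+1}\binom{k+1}l=1$ and $\sum_{l\ge1}(-1)^{l+1}\binom{k+1}l/l=s_{k+1}$. Therefore
$$\mathcal H^{[2k+2]}(\theta_0,p_0)=\frac{p_0^2}2+\frac{2u}{(k+1)\binom{2k+2}{k+1}}.$$
At step $L$ the same function equals $p_L^2/2$. By Theorem 1 and the uniformity noted in Section A, these two values differ by $\mathcal O(h^{2k+2})$. Thus
$$ch^{2k}\le p_L^2/2-p_0^2/2\le Ch^{2k}.$$

Now set $U=0$ and run backwards for $\mathcal O(1/h)$ steps, until $|\theta|\le1$. This completes a round in which the energy rises by at least $ch^{2k}$, while the value of $F$ on free records changes by at most $C\eta(F)/h$.

Start at $(0,1)$ and repeat until $p>3$. This takes $\mathcal O(h^{-2k})$ rounds and raises the energy by at least $4$. By admissibility, $F$ rises by at least $2$. Hence $\eta(F)\ge c'h^{2k+1}$. ∎
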